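# Sparse recovery over weak $\ell_q$-balls: the exact limit for all designs, attained by nonconvex regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a softly sparse vector in $\mathbb R^n$ can be recovered from $m$ noiseless linear observations, when both the random design and the estimator may be chosen freely. Over the weak $\ell_q$-ball of radius $R_q$, $0<q<2$, taken in its thresholding form, the minimax squared error is asymptotic to $R_q^{2/q}(2\log(n/m)/m)^{2/q-1}$. The statistical part is a converse for every non-adaptive design, based on an information inequality for sums of weakly dependent vectors. The algorithmic part shows that the proximal gradient method with the $\ell_0$ regularizer and a Gaussian design attains this limit in logarithmically many steps. The same analysis gives explicit constants for SCAD, MCP and the bridge regularizers. Over ordinary $\ell_q$-balls, a randomly rescaled Gaussian design comes within a factor $1.24$ of the optimal root mean squared error for every $q$. On the $\ell_1$-ball, it reduces the worst-case root mean squared error of Gaussian $\ell_1$-minimization by the factor $\pi$.

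## 1. Introduction

Signals met in practice are seldom exactly sparse. Their sorted coefficients tend to decay like a power of the rank, and this soft sparsity is modelled by $\ell_q$-balls and weak $\ell_q$-balls. A vector in such a ball can be recovered from $m$ random linear observations with squared error of order $R_q^{2/q}(\log(n/m)/m)^{2/q-1}$ (Candès and Tao, 2006; Donoho, 2006; Foucart et al., 2010).

Nonconvex regularizers are used in the hope of improving on the Lasso. Building on Wang et al. (2014) and Loh and Wainwright (2015), Li et al. (2019) analysed stationary points and proximal gradient iterates of nonconvex $M$-estimators over $\ell_q$-balls. Their bounds have the same order as those for the Lasso, so they do not show what nonconvexity gains. They attribute one error term to nonidentifiability over the ball, and they leave the bridge regularizers open. This raises two questions. How much of a softly sparse vector is really unidentifiable from $m$ observations? Does the nonconvex proximal gradient method recover all the rest?

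Both questions concern leading constants. For independent Gaussian designs, Donoho et al. (2011) computed the worst-case error of the Lasso over $\ell_q$-balls and weak $\ell_q$-balls, letting $n\to\infty$ and then $m/n\to0$. For the same designs, Reeves et al. (2019) and Guo et al. (2024) obtained sharp limits under exact sparsity. Wu and Verdú (2012) found optimal phase transitions when $m$ is proportional to $n$. For arbitrary randomized designs with $m\ll n$, the available lower bounds concern orders of magnitude (Do Ba et al., 2010; Price and Woodruff, 2011; Kunsch et al., 2024; Kunsch and Wnuk, 2026). We know of no earlier sharp constant for soft sparsity that holds over all designs.

Fix $q\in(0,2)$ and put
$$L=\log\frac nm,\qquad d=\frac m{2L},\qquad D=d^{1-2/q}.$$
All limits are taken with $L\to\infty$ and $d\to\infty$. Let $\mathfrak M(\Theta)$ be the minimax squared error over $\Theta$, optimized over all non-adaptive random designs and all estimators. Our main result, for the weak ball $\mathbb W_q$ defined in Section 2, is
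$$\mathfrak M(\mathbb W_q(R_q))=(1+o(1))\,R_q^{2/q}D. \tag{1}$$
The limit is attained in polynomial time by the $\ell_0$-regularized proximal gradient method. For the ordinary ball $\mathbb B_q$ we prove
$$\Gamma\!\left(2-\tfrac q2\right)^{2/q}K_q-o(1)\le\frac{\mathfrak M(\mathbb B_q(R_q))}{R_q^{2/q}D}\le K_q+o(1),\qquad K_q=\frac q{2-q}\left(\frac{\sin(\pi q/2)}\pi\right)^{2/q}, \tag{2}$$
again with a polynomial-time upper bound. The ratio of the two constants exceeds $0.65$ for every $q$. For $q=1$ they are $1/(4\pi)$ and $1/\pi^2$, whereas the constant of Donoho et al. (2011) for $\ell_1$-minimization is $1$.

Section 2 defines the model and the regularizers. Section 3 proves the lower bounds and then the upper bounds. Section 4 states what remains open, and two routine lemmas are proved in the Appendix.

We write $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\cdots$ for the sorted magnitudes of $\beta$, and $\|\cdot\|$ for the Euclidean or operator norm. The vector $\beta_S$ agrees with $\beta$ on $S$ and vanishes elsewhere, and $X_S$ consists of the columns indexed by $S$. Entropy, differential entropy and mutual information are denoted by $H$, $h$ and $I$, with natural logarithms.

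## 2. Problem setup

### 2.1. Soft sparsity and the minimax risk

Let $Q_\beta(s)=\sum_j\beta_j^2\mathbf 1\{|\beta_j|\le s\}$, and define
$$\mathbb B_q(R_q)=\Big\{\beta:\sum_j|\beta_j|^q\le R_q\Big\},\qquad \mathbb W_q(R_q)=\{\beta:Q_\beta(s)\le R_qs^{2-q}\text{ for all }s>0\}.$$
Then $\mathbb B_q(R_q)\subseteq\mathbb W_q(R_q)$. The second set is the description of weak $\ell_q$ used in thresholding theory (Cohen et al., 2001). It agrees with the description by sorted coefficients up to a constant in the radius. In particular, taking $s=\|\beta\|_\infty$, and counting coordinates in dyadic ranges, gives
$$\|\beta\|\le1,\qquad \sum_{j>k}|\beta|_{(j)}^2\le C(q)\,k^{1-2/q}\qquad\text{for }\beta\in\mathbb W_q(1). \tag{3}$$
The defining inequality is asymptotically tight for the power law $|\beta|_{(j)}=((2-q)R_q/(qj))^{1/q}$. The test signals of Li et al. (2019) have this form, with $q=1/2$.

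A *scheme* consists of a random matrix $X\in\mathbb R^{m\times n}$, with any law not depending on $\beta^*$, and a measurable estimator $\hat\beta(X,y)$, where $y=X\beta^*$. We set
$$\mathfrak M(\Theta)=\inf_{\text{schemes}}\ \sup_{\beta^*\in\Theta}\mathbb E\|\hat\beta-\beta^*\|^2.$$
By homogeneity, all proofs take $R_q=1$. We shall twice use the identity
$$\max_{s>0}\,(\omega s^{2-q}-ds^2)=\frac q{2-q}\big((1-q/2)\,\omega\big)^{2/q}D, \tag{4}$$
in which the maximum occurs at $s^q=(1-q/2)\omega/d$.

### 2.2. Nonconvex regularizers

We consider separable regularizers $\sum_j\rho_\lambda(\beta_j)$ and impose a condition only on the proximal map.

**Assumption 1.** A minimizer of $u\mapsto\frac12(u-x)^2+\rho_\lambda(u)$ is given by
$$\eta_\lambda(x)=\big(1-\phi(|x|/\lambda)\big)x,$$
where $\phi$ is nonincreasing, $\phi=1$ on $[0,1]$, and $0\le\phi(x)\le1/x$ for $x>1$.

The regularizer will enter the error through the number
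$$\kappa=(2-q)\int_0^\infty\phi(x)^2x^{1-q}\,dx\ \in[1,2/q].$$

**Example 1.** The following formulas are for $x>1$.

- The $\ell_0$ regularizer $\frac{\lambda^2}2\mathbf 1\{u\ne0\}$ has $\phi(x)=0$ and $\kappa=1$.
- The Lasso has $\phi(x)=1/x$ and $\kappa=2/q$.
- SCAD with parameter $a>2$ has $x\phi(x)=\min\{1,(a-x)_+/(a-2)\}$.
- MCP with parameter $b>1$ has $x\phi(x)=(b-x)_+/(b-1)$.
- For the bridge regularizer $c_p\lambda^{2-p}|u|^p$, $0<p<1$, choose $c_p$ so that the proximal map jumps at $\lambda$. Then $x\phi(x)=pc_p\eta_1(x)^{p-1}$. This is nonincreasing, and its limit as $x\downarrow1$ is at most $1$, so Assumption 1 holds.

## 3. Main results

The sharp converse rests on the following inequality. It says that nearly independent summands must leave about $m/2$ nats of information in their sum.

**Lemma 1.** Let $V_1,\dots,V_N$ be random vectors in $\mathbb R^m$, possibly dependent. Put $Y=\sum_kV_k$ and $V_{-k}=(V_l)_{l\ne k}$, and suppose that $Y$ and every $Y-V_k$ have densities. If
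$$J=\sum_kI(V_k;Y),\qquad\Delta=\sum_kI(V_k;V_{-k}),$$
then $\sqrt J\ge\sqrt{m/2}-3\sqrt\Delta$.

For independent summands, this follows from the monotonicity of entropy (Artstein et al., 2004; Madiman and Barron, 2007). We need the dependent case. Transport to a Gaussian vector, used below, also underlies Rioul's (2017) proof of the entropy power inequality.

*Proof.* We may assume that $J$ and $\Delta$ are finite. Let $V$ satisfy $I(Y;V)<\infty$. Define $G(Y\mid V)\in\mathbb R^m$ to have coordinates $\Phi^{-1}(F_i(Y_i))$. Here $F_i$ is the conditional distribution function of $Y_i$ given $(Y_{<i},V)$, and $\Phi$ is the standard normal distribution function. Define $G(Y)$ in the same way without $V$. All these conditional distribution functions are almost surely continuous. In particular, $G(Y)\sim N(0,\mathbb I_m)$.

We claim that
$$\mathbb E\|G(Y)-G(Y\mid V)\|^2\le2I(Y;V). \tag{5}$$
Condition on $(Y_{<i},V)$. The $i$th coordinates of both vectors are nondecreasing functions of $Y_i$, so they form an optimal quadratic coupling. The second is standard normal. Talagrand's (1996) inequality states that $W_2^2(\mu,N(0,1))\le2\,\mathrm{KL}(\mu\,\|\,N(0,1))$. With data processing, it bounds the conditional mean squared difference by
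$$2\,\mathrm{KL}\big(P_{Y_i\mid Y_{<i},V}\,\|\,P_{Y_i\mid Y_{<i}}\big).$$
Taking expectations and summing over $i$ proves (5).

Put $G=G(Y)$ and $G^k=G(Y-V_k)$. Conditional translation invariance gives $G(Y\mid V_k)=G(Y-V_k\mid V_k)$. Two applications of (5) and Minkowski's inequality therefore yield
$$\sum_k\mathbb E\|G-G^k\|^2\le2(\sqrt J+\sqrt\Delta)^2.$$

Let $W=\sqrt\delta\,G+Z$, where $\delta>0$ and $Z$ is an independent standard Gaussian vector. By the chain rule,
$$\frac m2\log(1+\delta)=\sum_kI(W;V_k\mid V_{<k})\le\sum_kI(W,V_{-k};V_k)=\Delta+\sum_kI(W;V_k\mid V_{-k}).$$
The vector $G^k$ is a function of $V_{-k}$. Comparison with the law $N(\sqrt\delta\,G^k,\mathbb I_m)$ thus gives $I(W;V_k\mid V_{-k})\le\frac\delta2\mathbb E\|G-G^k\|^2$. Hence
$$(\sqrt J+\sqrt\Delta)^2\ge\sup_{\delta>0}\Big(\frac m2-\frac{m\delta}4-\frac\Delta\delta\Big)=\frac m2-\sqrt{m\Delta}.$$
It follows that $\sqrt J+\sqrt\Delta\ge\sqrt{m/2}-\sqrt{2\Delta}$, which implies the claim. ∎

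### 3.1. Statistical results

**Theorem 1.** As $L,d\to\infty$,

(i) $\mathfrak M(\mathbb W_q(R_q))\ge(1-o(1))\,R_q^{2/q}D$;

(ii) $\mathfrak M(\mathbb B_q(R_q))\ge\big(\Gamma(2-q/2)^{2/q}K_q-o(1)\big)R_q^{2/q}D$.

**Remark 1.** (i) The first bound is the error of keeping the $(1/q-1/2)\,m/L$ largest entries of the extremal power law. The proof explains this number. Scale invariance provides a budget of $m/q$ nats, each located entry uses $L$ of them, and the entries that are not located use $m/2$ by Lemma 1.

(ii) Both bounds remain valid with response noise and with noisy or missing covariates, since such data can be simulated from $(X,X\beta^*)$.

Both parts use a prior with geometrically spaced amplitudes. Such layering goes back to Do Ba et al. (2010), and information bounds for sparse recovery appear in Price and Woodruff (2011).

Let $r>1$, $a_i=a_0r^{-i}$ and $\nu_i>0$ for $i\ge0$. We require that $r$, $a_0d^{1/q}$ and $\nu_i/d$ do not depend on $(m,n)$, and that
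$$U_i:=\sum_{l\ge i}\nu_la_l^2<\infty.$$
Thus each $U_i$ is a fixed multiple of $D$.

A *spike* has a level $i\ge0$, a location $j\le n$ and a sign. It represents the vector with the single entry $\pm a_i$ at $j$. Let $\Pi$ contain an independent Poisson number of copies of each spike, with mean $\nu_i/(2n)$. Let $\beta$ be the sum of all spikes in $\Pi$, and let $\beta^{[i]}$ be the sum of those of level at least $i$. These sums converge in $L^2$.

Fix an integer $i_0$ and $\varepsilon\in(0,1/2)$. A spike is *heavy* if its level is at most $i_0$, and *light* otherwise. A heavy spike is *crowded* if the other spikes at its location include a heavy one, or have a sum exceeding $\varepsilon a_{i_0}$ in magnitude.

For a fixed $m\times n$ matrix $A$ of rank $m$, put
$$y=A\beta,\qquad \mathcal J=\{j:|\mathbb E[\beta_j\mid y]|>\varepsilon a_{i_0}\}.$$
Then $\mathbb E|\mathcal J|\le U_0/(\varepsilon a_{i_0})^2=O(d)$. A heavy spike is *located* if its location lies in $\mathcal J$. Let $\ell_i\in[0,\nu_i]$ be the expected number of located spikes of level $i$. In this subsection, $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters but are uniform in $A$. Note that $d=o(m)$.

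**Lemma 2.** The expected number of crowded spikes is $o(d)$, and $\|\beta^{[i]}\|^2/U_i\to1$ in $L^2$ for each $i$. If $\mathbb P(\beta\in\Theta)\to1$, then
$$\mathfrak M(\Theta)\ge(1-2\varepsilon)^2\inf_A\sum_{i\le i_0}a_i^2(\nu_i-\ell_i)-o(D).$$

To bound the $\ell_i$, fix $N$ and colour the spikes independently. A spike of level $i$ receives colour $k\in\{1,\dots,N\}$ with probability $\pi_{ik}$. The colour classes $\Pi_1,\dots,\Pi_N$ are independent Poisson configurations. Let $\Lambda_k$ be the multiset of located spikes of colour $k$. Let $V_k$ be $A$ times the sum of the remaining spikes of that colour, and put $Y=\sum_kV_k$. The $V_k$ are dependent, because $\mathcal J$ depends on $y$.

**Lemma 3.** We have $I(V_k;V_{-k})=O(d)$. If $(1-\pi_{ik})\nu_i\ge\nu_{i-1}$ for all $i\ge1$, then
$$L\,\mathbb E|\Lambda_k|+I(V_k;Y)\le m\log r+O(d). \tag{6}$$

*Proof.* *Step 1: the information budget.* Let $y_{-k}$ be the contribution to $y$ of the colours other than $k$. By hypothesis, $y_{-k}$ is distributed as $y/r$ plus an independent vector. For an independent standard Gaussian $Z$ and $\delta>0$,
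$$I(\Pi_k;y+\delta Z)=h(y+\delta Z)-h(y_{-k}+\delta Z)\le h(y+\delta Z)-h\Big(\frac{y+\delta Z}r\Big)=m\log r.$$
The entropies are finite, and the inequality holds because adding an independent vector cannot decrease entropy. Lower semicontinuity of mutual information gives
$$I(\Pi_k;y)\le m\log r. \tag{7}$$

*Step 2: two short descriptions.* Write $\Lambda=(\Lambda_1,\dots,\Lambda_N)$. Given $\Pi_k$, one bit per heavy spike describes $\Lambda_k$. Given $y$, only $2N(i_0+1)|\mathcal J|$ coloured spikes can occur in $\Lambda$. Writing their multiplicities in unary takes $2N(i_0+1)|\mathcal J|+|\Lambda|$ bits. Hence
$$H(\Lambda_k\mid\Pi_k)=O(d),\qquad H(\Lambda\mid y)=O(d). \tag{8}$$
Each $V_k$ is a function of $(\Pi_k,\Lambda_k)$, and the $\Pi_k$ are independent. So $I(V_k;V_{-k})\le\sum_lH(\Lambda_l\mid\Pi_l)=O(d)$.

*Step 3: the cost of a located spike.* Let $\Pi^\circ$ be the coloured configuration of light spikes. Let $\Xi$ be the coloured configuration of heavy spikes with $\Lambda_k$ removed. The full heavy configuration $\Xi+\Lambda_k$ is independent of $\Pi^\circ$. Its probability mass function $P$ is a finite product of Poisson laws whose means are $O(d/n)$, hence eventually at most $e^{-L}$. Therefore $P(\xi+\zeta)\le e^{-L|\zeta|}P(\xi)$ for all configurations $\xi,\zeta$. It follows that
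$$\begin{aligned}H(\Lambda_k,\Xi\mid\Pi^\circ)&\ge-\mathbb E\log P(\Xi+\Lambda_k)\\&\ge L\,\mathbb E|\Lambda_k|-\mathbb E\log P(\Xi)\ \ge\ L\,\mathbb E|\Lambda_k|+H(\Xi\mid\Pi^\circ).\end{aligned}$$
All terms are finite, and the last step is Gibbs' inequality. Thus $H(\Lambda_k\mid\Xi,\Pi^\circ)\ge L\,\mathbb E|\Lambda_k|$.

The pair $(\Xi,\Pi^\circ)$ determines $\Pi_l$ for $l\ne k$. Together with $(\Lambda_l)_{l\ne k}$, it also determines $Y$. By (8),
$$H(\Lambda_k\mid Y)\ge L\,\mathbb E|\Lambda_k|-O(d). \tag{9}$$

*Step 4: conclusion.* Since $Y$ is a function of $(y,\Lambda)$, the chain rule and data processing give
$$\begin{aligned}I(V_k;Y)+H(\Lambda_k\mid Y)&\le I(V_k,\Lambda_k;Y,\Lambda_k)\le I(\Pi_k,\Lambda_k;y,\Lambda)\\&\le I(\Pi_k;y)+H(\Lambda_k\mid\Pi_k)+H(\Lambda\mid y).\end{aligned}$$
Now (7), (8) and (9) imply (6). ∎

*Proof of Theorem 1(i).* Fix $p\in(0,q)$, $M>0$ and an integer $N\ge2$. Choose
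$$r^p=\frac N{N-1},\qquad a_0^q=\frac Md,\qquad \nu_i=(1-r^{p-2})\,r^{-2}a_0^{-q}r^{ip}.$$
Then
$$U_i=r^{-2}a_0^{2-q}r^{-i(2-p)}=r^{-q-i(q-p)}a_{i+1}^{2-q}. \tag{10}$$

We first check that $\mathbb P(\beta\in\mathbb W_q(1))\to1$. It suffices that $\|\beta\|^2\le a_1^{2-q}$ and that $Q_\beta(a_i)\le a_{i+1}^{2-q}$ for every $i\ge1$. The first event has probability tending to one by Lemma 2 and (10).

For fixed $i\ge1$, apply Lemma 2 with cutoff $i-1$ and a tolerance smaller than $1-1/r$. A location holding an uncrowded spike of level below $i$ does not contribute to $Q_\beta(a_i)$. Hence $Q_\beta(a_i)\le\|\beta^{[i]}\|^2+o_{\mathbb P}(D)$, and the $i$th event has probability tending to one. Also, averaging first over the signs gives
$$\mathbb EQ_\beta(a_i)\le\mathbb E\sum_j\min(\beta_j^2,a_i^2)\le\sum_l\nu_l\min(a_l^2,a_i^2)\le NU_i.$$
The $i$th event therefore fails with probability at most $Nr^{-i(q-p)}$. This bound is summable and does not depend on $(m,n)$, so dominated convergence completes the check.

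Take $\pi_{ik}=1/N$. Then $(1-\pi_{ik})\nu_i=\nu_{i-1}$, so (6) holds for every colour.

To apply Lemma 1 we need densities. The contribution to $y$ of the light spikes of one colour has characteristic function
$$\exp\Big(-\sum_{i>i_0}\frac{\nu_i}{Nn}\sum_j\big(1-\cos(a_i\langle A_j,\xi\rangle)\big)\Big),$$
where $A_j$ is the $j$th column. As $A$ has rank $m$, some $j$ satisfies $|\langle A_j,\xi\rangle|\ge c_A\|\xi\|$. For large $\|\xi\|$, keep the term with this $j$ and with $a_i|\langle A_j,\xi\rangle|\in(1/r,1]$. The characteristic function is then at most $\exp(-c'\|\xi\|^p)$ for some $c'>0$, so it is integrable. Each of $Y$ and $Y-V_k$ differs by a countably valued vector from a nonempty sum of independent contributions of this kind. Hence each has a density.

Lemma 1 with $\Delta=O(d)=o(m)$ now gives $\sum_kI(V_k;Y)\ge m/2-o(m)$. Summing (6) over $k$ and using $m=2Ld$, we obtain
$$\sum_{i\le i_0}\ell_i\le(2N\log r-1)\,d+o(d). \tag{11}$$

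Let $i_*$ be the least integer with $\sum_{i<i_*}\nu_i\ge(2N\log r-1)d$, and take $i_0\ge i_*$. The amplitudes decrease and $0\le\ell_i\le\nu_i$, so (11) implies
$$\sum_{i\le i_0}a_i^2(\nu_i-\ell_i)\ge U_{i_*}-U_{i_0+1}-o(D).$$
Apply Lemma 2, and then let $\varepsilon\to0$ and $i_0\to\infty$. This gives $\liminf\mathfrak M(\mathbb W_q(1))/D\ge U_{i_*}/D$.

As $N\to\infty$,
$$2N\log r-1\to\frac{2-p}p,\qquad \frac{\nu_0}{d\,(r^p-1)}\to\frac{2-p}{pM}.$$
Hence $r^{pi_*}\to1+M$, and (10) gives $U_{i_*}/D\to M^{2/q-1}(1+M)^{1-2/p}$. Letting $p\uparrow q$ and then $M\to\infty$ proves (i). ∎

*Proof of Theorem 1(ii).* Fix $0<\omega<1/\Gamma(q/2)$, and let $s$ be the maximizer in (4). For $\theta>0$, choose
$$r=e^{\theta/2},\qquad a_0^2=s^2/\theta,\qquad \nu_i=\omega\theta s^{-q}\prod_{l>i}(1-e^{-\theta l}),\qquad\nu_{-1}=0.$$
Then $\nu_i-\nu_{i-1}=e^{-\theta i}\nu_i=\nu_ia_i^2/a_0^2$. Summing over $i$ gives $U_0=\omega s^{2-q}$.

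With $u_i=e^{-\theta i}/\theta$, we have
$$\mu:=\sum_i\nu_ia_i^q\le\omega\theta\sum_iu_i^{q/2}\exp\Big(-\frac{\theta u_i}{e^\theta-1}\Big).$$
The right side is a Riemann sum in $\log u$, and it tends to $\omega\Gamma(q/2)<1$ as $\theta\to0$. Fix $\theta$ so small that $\mu<1$.

Let $\Sigma$ be the sum of the $q$th powers of the amplitudes at location $1$. Averaging over the signs and using $q<2$ gives $\mathbb E|\beta_1|^q\le\mathbb E\Sigma$ and $\mathbb E|\beta_1|^{2q}\le3\,\mathbb E\Sigma^2$. The coordinates are independent, so $\sum_j|\beta_j|^q$ has mean at most $\mu$ and variance at most $3(a_0^q\mu+\mu^2/n)\to0$. Thus $\mathbb P(\beta\in\mathbb B_q(1))\to1$.

Use two colours, with $\pi_{i1}=e^{-\theta i}$. Then (6) holds for $k=1$. The colours are independent of $y$ given $\Pi$, so
$$\sum_{i\le i_0}a_i^2\ell_i=a_0^2\,\mathbb E|\Lambda_1|\le a_0^2\,\frac{m\theta}{2L}+o(D)=ds^2+o(D).$$
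Lemma 2, with $\varepsilon\to0$ and $i_0\to\infty$, gives $\liminf\mathfrak M(\mathbb B_q(1))/D\ge(\omega s^{2-q}-ds^2)/D$. Apply (4) and let $\omega\uparrow1/\Gamma(q/2)$. The result follows from the reflection formula
$$\frac{1-q/2}{\Gamma(q/2)}=\Gamma(2-q/2)\,\frac{\sin(\pi q/2)}\pi.\qquad∎$$

### 3.2. Algorithmic results

Let $X$ have independent $N(0,1)$ entries. We allow noise here, so $y=X\beta^*+\sigma e$, where $\sigma\ge0$ and $e$ is an independent standard Gaussian vector. Fix $\varepsilon\in(0,1/20)$. Starting from $\beta^0=0$, run the proximal gradient method with unit step and a decreasing parameter:
$$\beta^{t+1}=\eta_{\lambda_t}\Big(\beta^t+\frac1mX^\top(y-X\beta^t)\Big),\qquad\lambda_t=(1-\varepsilon)^{t/2}\lambda_0. \tag{12}$$
Thresholding iterations and continuation are standard; see Blumensath and Davies (2008), Wang et al. (2014) and Ndaoud (2020).

Put
$$s_t=\frac{\lambda_t}{1-\varepsilon},\qquad B(s)=\|\beta^*-\eta_s(\beta^*)\|^2.$$
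The next theorem shows that the iterates are almost as accurate as thresholding $\beta^*$ itself. Its main condition is analogous to the state evolution of Donoho et al. (2009).

**Theorem 2.** Let Assumption 1 hold. There is $c=c(\varepsilon)>0$ such that the following is true when $L$ and $d$ are large enough in terms of $\varepsilon$. Suppose that
$$\sigma^2+\|\beta^*\|^2\le(1-\varepsilon)d\lambda_0^2,\qquad\sum_{j>cm}|\beta^*|_{(j)}^2\le cd\lambda_T^2, \tag{13}$$
and
$$\sigma^2+B(s_t)\le(1-6\varepsilon)\,ds_t^2\qquad(0\le t\le T). \tag{14}$$
Then, with probability at least $1-e^{-d}$, for each $t\le T$ there is a vector $u$ with $\|u\|\le\varepsilon\sqrt d\,\lambda_t$ such that
$$|\beta_j^{t+1}-\beta_j^*|\le|\beta_j^*|\,\phi(|\beta_j^*|/s_t)+u_j\qquad\text{for all }j. \tag{15}$$
In particular, $\|\beta^{t+1}-\beta^*\|^2\le d\lambda_t^2$.

The proof uses the following Gaussian estimates, in which $C$ denotes an absolute constant.

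**Lemma 4.** Fix $\alpha\in(0,1)$ and a deterministic set $S$ of size $\lfloor\alpha^3m\rfloor$, and put $f=\lceil\alpha d\rceil$. If $L$ and $d$ are large enough in terms of $\alpha$, then the following hold with probability at least $1-e^{-d}$.

(a) For every $F\subseteq S^c$ with $|F|\le2f$, the matrix $M=(e,X_{S\cup F})$ satisfies $\|M^\top M/m-\mathbb I\|\le C\sqrt\alpha$.

(b) $\|X\beta^*_{S^c}\|\le2\sqrt m\,\|\beta^*_{S^c}\|$.

(c) Every $w$ in the range of $(e,X_S)$ satisfies
$$\big\|\big(|X_{S^c}^\top w|-\sqrt{2L}\,\|w\|\big)_+\big\|\le C\alpha^{3/2}\sqrt m\,\|w\|,$$
where the absolute value and the positive part act coordinatewise.

*Proof of Theorem 2.* Take $\alpha$ small in terms of $\varepsilon$, and set $c=\alpha^3$. Let $S$ index the $\lfloor cm\rfloor$ largest entries of $\beta^*$ in magnitude, and work on the event of Lemma 4. Write $\lambda=\lambda_t$, $\delta=(\beta^*-\beta^t)_S$ and $\gamma=\beta^t_{S^c}$. We prove by induction that
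$$\sigma^2+\|\delta\|^2\le(1-\varepsilon)d\lambda^2,\qquad\|\gamma\|_0\le f,\qquad\|\gamma\|\le\alpha\sqrt d\,\lambda. \tag{16}$$
This holds at $t=0$ by (13).

Assume (16), and let $z$ be the argument of $\eta_\lambda$ in (12). With $w=\sigma e+X\delta$, the residual equals $w-X\gamma+X\beta^*_{S^c}$. By (a) and the identity $2Ld=m$,
$$\sqrt{2L}\,\|w\|/m\le(1-\varepsilon/4)\lambda.$$
Let $F\subseteq S^c$ have at most $f$ elements. By (a), (b) and (13), on the coordinates in $F$ the vector $z-X^\top w/m$ has norm at most
$$C\sqrt\alpha\,\|\gamma\|+C\|\beta^*_{S^c}\|\le C\alpha^{3/2}\sqrt d\,\lambda.$$
Together with (c), this gives
$$\big\|\big(|z_F|-(1-\varepsilon/4)\lambda\big)_+\big\|\le C\alpha^{3/2}\sqrt d\,\lambda.$$

If $|z_j|>\lambda$ throughout $F$, the left side is at least $\varepsilon\|z_F\|/4$. For small $\alpha$ we then have $\|z_F\|\le\frac\alpha2\sqrt d\,\lambda$, which is impossible when $|F|=f$. So fewer than $f$ coordinates outside $S$ survive thresholding, and
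$$\|\beta^{t+1}_{S^c}\|\le\tfrac\alpha2\sqrt d\,\lambda\le\alpha\sqrt d\,\lambda_{t+1}.$$

Next put $\xi=(z-\beta^*)_S$. By (a), (b), (13) and (16), $\|\xi\|\le C\sqrt{\alpha d}\,\lambda$. For $j\in S$,
$$|\eta_\lambda(z_j)-\beta_j^*|\le|\xi_j|+|\beta_j^*|\,\phi(|z_j|/\lambda).$$
If $|\xi_j|\le\varepsilon|\beta_j^*|$, then $\phi(|z_j|/\lambda)\le\phi(|\beta_j^*|/s_t)$. Otherwise the right side is at most $2|\xi_j|/\varepsilon$. Thus (15) holds with $u_j=2|\xi_j|/\varepsilon$ on $S$ and $u_j=|\beta_j^{t+1}|+|\beta_j^*|$ off $S$. For small $\alpha$, this vector satisfies $\|u\|\le\varepsilon\sqrt d\,\lambda$.

Finally, (14) and (15) give
$$\big(\sigma^2+\|\beta^{t+1}-\beta^*\|^2\big)^{1/2}\le\Big(\frac{\sqrt{1-6\varepsilon}}{1-\varepsilon}+\varepsilon\Big)\sqrt d\,\lambda\le(1-\varepsilon)\sqrt d\,\lambda.$$
The square of the last expression is $(1-\varepsilon)d\lambda_{t+1}^2$, which closes the induction. ∎

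We can now prove the upper bounds in (1) and (2).

**Theorem 3.** For every $\zeta>0$, the following risks are attained for all large $L$ and $d$, using $O(\log d)$ iterations of (12).

(i) With a standard Gaussian design and any regularizer satisfying Assumption 1, the worst-case risk over $\mathbb W_q(R_q)$ is at most $(\kappa^{2/q}+\zeta)R_q^{2/q}D$. For the $\ell_0$ regularizer this is $(1+\zeta)R_q^{2/q}D$.

(ii) With the $\ell_0$ regularizer and a Gaussian design whose columns are randomly rescaled, the worst-case risk over $\mathbb B_q(R_q)$ is at most $(K_q+\zeta)R_q^{2/q}D$.

The rescaling in (ii) is related to power allocation in superposition codes (Joseph and Barron, 2014) and to precision sampling (Andoni et al., 2011). Its law is chosen so that any signal that interferes strongly with the iteration loses correspondingly less energy below the threshold.

*Proof.* Take $\sigma=0$ and $\lambda_0=1$. In both parts we project the output onto the Euclidean unit ball. By (3), this does not increase the loss and makes it at most $4$. Events whose probability is exponentially small in $d$ therefore contribute $o(D)$ to the risk.

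(i) Choose a random variable $\tau\ge1$ such that $\mathbb P(\tau\ge x)\ge\phi(x)^2$ for all $x$, with equality at the continuity points of $\phi$. Then
$$B(s)\le\mathbb E\,Q_{\beta^*}(s\tau)\le s^{2-q}\,\mathbb E\tau^{2-q}=\kappa s^{2-q}.$$
Let $T$ be the last index with $s_T^q\ge\kappa/((1-6\varepsilon)d)$. Then $T=O(\log d)$ and (14) holds. Condition (13) follows from (3), because $m^{1-2/q}=o(D)$ and $d\lambda_T^2\asymp D$. Since $\lambda_T\le s_{T+1}$, Theorem 2 bounds the loss of $\beta^{T+1}$ by $(\kappa/(1-6\varepsilon))^{2/q}D$. Taking $\varepsilon$ small proves (i).

(ii) Fix $G>1$. Let $\tilde g_1,\dots,\tilde g_n$ be independent with density
$$\frac{x^{1-q}}{I_G\,(1+x^2)}\quad\text{on }(0,G],\qquad I_G=\int_0^G\frac{x^{1-q}}{1+x^2}\,dx,$$
and put $g_j=\max(\tilde g_j,1/G)$. For $q=1$ this is a truncated half-Cauchy law. For every $x>0$,
$$\mathbb E\big[(1+g_j^2)\mathbf 1\{g_j\le x\}\big]\le\omega_Gx^{2-q},\qquad\omega_G=\frac{1+G^{-2}}{(2-q)I_G}. \tag{17}$$

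Reserve $\lceil d\rceil$ standard Gaussian rows for validation. This changes $d$ only by a factor $1+o(1)$, which we suppress. Let the other rows be $Z\,\mathrm{diag}(g)$, with $Z$ standard Gaussian. They observe $Z\theta^*$, where $\theta_j^*=g_j\beta_j^*$. Run (12) with the matrix $Z$ and the $\ell_0$ regularizer while $s_t^q\ge\varepsilon/d$. Divide each iterate coordinatewise by $g$, and select the candidate with the smallest validation residual.

There are $O(\log d)$ candidates, all independent of the validation rows. By chi-square concentration, the selected loss is at most $(1+\varepsilon)/(1-\varepsilon)$ times the smallest loss, outside an event of exponentially small probability. It remains to exhibit one good candidate.

Define
$$v(s)=\mathbb E\,Q_{\theta^*}(s),\qquad w(s)=\mathbb E\sum_j(\beta_j^*)^2\,\mathbf 1\{|\theta_j^*|\le s\}.$$
Apply (17) with $x=s/|\beta_j^*|$, multiply by $(\beta_j^*)^2$ and sum over $j$. This gives
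$$v(s)+w(s)\le\omega_Gs^{2-q}. \tag{18}$$
Let $T+1$ be the first index $t$ at which $v(s_t)>(1-7\varepsilon)ds_t^2$ or $s_t^q<\varepsilon/d$. This index is deterministic, and $T\ge0$ for large $d$.

The variable $Q_{\theta^*}(s_t)$ is a sum of independent terms in $[0,s_t^2]$. By Bernstein's inequality, $\theta^*$ satisfies (14) except with probability $(T+1)e^{-\varepsilon^2d/3}$. It satisfies (13) by (3), since $\theta^*\in\mathbb B_q(G^q)$. Apply Theorem 2 conditionally on $g$, and divide (15) by $g_j\ge1/G$. On the good event, the root mean squared error of candidate $T+1$ is at most
$$w(s_T)^{1/2}+G\varepsilon\sqrt d\,s_T. \tag{19}$$

If the first stopping condition holds, then $v(s_T)\ge v(s_{T+1})\ge(1-8\varepsilon)ds_T^2$. By (18), $s_T^q\le2\omega_G/d$ and
$$w(s_T)\le\omega_Gs_T^{2-q}-(1-8\varepsilon)ds_T^2.$$
If the second holds, then $s_T^q\le2\varepsilon/d$ and $w(s_T)\le\omega_G(2\varepsilon)^{2/q-1}D$.

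In both cases, (4) shows that the square of (19), divided by $D$, is at most
$$\frac q{2-q}\big((1-q/2)\,\omega_G\big)^{2/q}$$
plus a term that vanishes as $\varepsilon\to0$, uniformly in $\beta^*$. As $G\to\infty$, we have $I_G\to\pi/(2\sin(\pi q/2))$, and so $(1-q/2)\omega_G\to\sin(\pi q/2)/\pi$. Choosing $G$ large and then $\varepsilon$ small proves (ii). ∎

**Remark 2.** (i) Theorems 1 and 3 prove (1) and (2). Over $\mathbb W_q$, neither a specially constructed non-adaptive design nor unlimited computation improves to first order on (12) with the $\ell_0$ regularizer. That method costs $O(mn\log d)$ operations.

(ii) For the Lasso, the factor $\kappa^{2/q}=(2/q)^{2/q}$ agrees with the weak $\ell_q$ constant of Donoho et al. (2011), once the radii are matched on the extremal power law. Take $q=1/2$ and the parameters $a=3.7$ and $b=1.5$ used by Li et al. (2019). The guaranteed factors are then $256$ for the Lasso, about $20$ for SCAD, about $2.2$ for MCP, and $1$ for the $\ell_0$ regularizer.

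(iii) Theorem 2 needs neither weak convexity nor a side constraint. For Gaussian least squares, it therefore covers the bridge regularizers left open by Li et al. (2019).

## 4. Conclusion

We found the exact asymptotic minimax error of noiseless recovery over $\mathbb W_q$ among all non-adaptive linear schemes, and showed that a nonconvex proximal gradient method attains it. Three questions are not settled here. For the ordinary ball, the factor $\Gamma(2-q/2)^{2/q}$ in (2) remains. For non-negligible noise and a power constraint on the design, our lower bounds hold but are not claimed to be sharp. Finally, our treatment of the bridge regularizers uses Gaussian least squares and does not cover general losses under restricted strong convexity.

## Appendix

### Proof of Lemma 2

By the Mecke formula for Poisson processes, the spikes accompanying a given spike have the law of $\Pi$. Markov's inequality bounds the probability that a heavy spike is crowded by
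$$\frac1n\Big(\sum_{i\le i_0}\nu_i+\frac{U_0}{(\varepsilon a_{i_0})^2}\Big)=O(d/n).$$
The expected number of crowded spikes is therefore $O(d^2/n)=o(d)$.

The coordinates of $\beta^{[i]}$ are independent and centred. Each has variance $U_i/n$ and fourth cumulant at most $a_0^2U_i/n$. So $\|\beta^{[i]}\|^2$ has mean $U_i$ and variance at most $a_0^2U_i+3U_i^2/n=o(D^2)$.

Given a scheme, project its estimator onto the centred ball of radius $\sqrt{2U_0}$. This does not increase the loss on the event $\{\beta\in\Theta,\ \|\beta\|^2\le2U_0\}$, whose probability tends to one. By the Cauchy–Schwarz inequality, the complement contributes $o(D)$ to the projected loss. Conditioning on the design gives
$$\mathfrak M(\Theta)\ge\inf_A\mathbb E\big\|\beta-\mathbb E[\beta\mid A\beta]\big\|^2-o(D).$$
Enlarging the row space cannot increase this Bayes risk, so we may restrict to matrices of rank $m$.

A heavy spike of level $i$ that is neither crowded nor located forces an error of at least $(1-2\varepsilon)a_i$ at its location. Distinct spikes of this kind have distinct locations. The crowded spikes have expected total energy at most $a_0^2\,o(d)=o(D)$, and the claim follows. ∎

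### Proof of Lemma 4

The singular values of a standard Gaussian $m\times k$ matrix lie within $\sqrt k+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). For large $L$ and $d$, there are at most $e^{4\alpha m}$ sets $F$ of size $2f$. A union bound with $x=4\sqrt{\alpha m}$ proves (a). The case $k=1$, with $x=\sqrt m/2$, proves (b).

For (c), condition on $(e,X_S)$, and let $\mathcal V$ be the unit sphere of its range. Put $b=\sqrt{2L}$ and
$$\Psi=\sup_{v\in\mathcal V}\big\|(|X_{S^c}^\top v|-b)_+\big\|=\sup_{v\in\mathcal V,\ \|u\|\le1}\big\{v^\top X_{S^c}u-b\|u\|_1\big\}.$$
The increments of $v^\top X_{S^c}u$ are dominated in $L^2$ by those of $\langle z,v\rangle+\langle z',u\rangle$, where $z$ and $z'$ are independent standard Gaussian vectors. The Sudakov–Fernique comparison of expected suprema remains valid when a common deterministic function is added to both processes (Vitale, 2000). Hence
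$$\mathbb E\Psi\le\sqrt{|S|+1}+\big(n\,\mathbb E(|z'_1|-b)_+^2\big)^{1/2}\le\sqrt{|S|+1}+\sqrt{2m/b^3}.$$
For large $L$ and $d$, this is at most $3\alpha^{3/2}\sqrt m$.

The variable $\Psi$ is a $1$-Lipschitz function of $X_{S^c}$. By Gaussian concentration, it exceeds $4\alpha^{3/2}\sqrt m$ with probability at most $e^{-\alpha^3m/2}$. Since $m=2Ld$, the three failure probabilities sum to at most $e^{-d}$ when $L$ is large. ∎
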